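# The Cost of Learning to Price Vehicle Service under Flow Balance

Claude

*Autonomous unpublished manuscript*

## Abstract

A vehicle service provider that learns demand by varying prices cannot vary them freely, because the resulting vehicle flows must stay balanced at every location. We ask whether this coupling raises or lowers the cost of learning, and by how much. We use the model of Yu, Wei and Berry, who bounded the time-average regret over $D$ days by $O((\ln D)^{1/2}D^{-1/4})$. Among policies that, like their benchmark, match supply to expected demand, we find the optimal regret together with its leading constant. It is $(\Lambda+o(1))/\sqrt D$, where $\Lambda$ is the value of a semidefinite program. Flow balance always lowers $\Lambda$. Unless one link dominates a cut of the network,
$$\Lambda=\sum_e\kappa_e\sqrt{1-\tau_e},$$
where $\kappa_e$ is the cost of learning link $e$ in isolation and $\tau_e$ is the probability that $e$ belongs to a weighted random spanning tree. In that case, price experiments along simple cycles are optimal.

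## 1 Introduction

Taxi fleets and similar services set a price for each origin-destination pair, or link. These prices interact, since every vehicle that leaves a location must first have arrived there. Yu, Wei and Berry [1] studied a provider that has to learn the demand on each link while respecting this flow balance. They gave a no-regret policy and left the smallest achievable regret open.

In [1], flow balance is an obstacle to the analysis. Its effect on the learning problem itself is less clear. It restricts exploration, since a price test on one link forces changes on other links. It also restricts mistakes, since a wrong estimate can move a link's flow only as far as the rest of the network allows. Neither effect changes the order of the regret in $D$, so comparing them requires the exact leading constant. We know of no earlier work that makes this comparison.

### 1.1 Our Work

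We keep the demand model, payoff and benchmark of [1], and allow any network. As in [1], the price bounds do not bind at the optimum. We also assume that the horizon is known, and that the shocks are independent with finite Fisher information. Our contributions are as follows.

**I. Policy Design.** We give a policy whose price experiments induce circulations, chosen by a semidefinite program. Restricting it to $k\ge3$ circulations costs at most a factor $\sqrt{k/(k-2)}$, whatever the size of the network.

**II. Regret Analysis.** The policy has time-average regret at most $(\Lambda+o(1))/\sqrt D$. We prove a local minimax lower bound with the same constant. It covers every policy whose supply tracks expected demand in the sense of Section 2.3. Some such condition is needed, because the benchmark of [1] can otherwise be beaten.

**III. Effect of Flow Balance.** We show that
$$\sum_e\kappa_e\sqrt{1-\tau_e}\;\le\;\Lambda\;<\;\sum_e\kappa_e .$$
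The right side is the cost without flow balance. We characterize equality on the left, and derive a sufficient condition from Seymour's theorem on sums of circuits. The saving can be large: a one-way ring of $N$ identical links costs $\kappa\sqrt N$ instead of $\kappa N$.

### 1.2 Related Work

**1.2.1 Spatial Pricing of Vehicle Service.** Bimpikis et al. [2] studied steady-state spatial pricing with known demand. Yu et al. [3] expressed the optimal prices through effective resistances, and [1] used this expression to bound their sensitivity. We use the same resistor network and show that it governs the optimal regret.

**1.2.2 Pricing with Unknown Demand.** Cumulative regret of order $\sqrt D$, in some cases up to logarithms, is known for parametric pricing [4, 5], including with contexts [6] and resource constraints [7]. These results leave the constant undetermined. Our sequence of pilot, local experiment and commitment follows Chai et al. [6]. Ao et al. [7] also correct a fitted solution by observed residuals. Keskin and Zeevi [5] obtained lower bounds from the van Trees inequality. We need a version with a data-dependent direction, in the spirit of [8]. Splitting a design's cost into its dispersion and the error of its mean is classical [9].

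**1.2.3 Experiment Design and Circulations.** Minimizing the cost of an identification experiment is an established idea in control [10]. Sharp regret constants are known for a particular adaptive controller [11], and for a model in which an injected probe identifies the unknown effect [12]. The possible diagonals of positive semidefinite matrices supported on a subspace were studied in [13]. For circulations we use Seymour's theorem [14].

## 2 Model

### 2.1 Users' Demand

The network is connected and has $N$ locations and $L$ directed links. The *complete network* of [1] has a link for every ordered pair of distinct locations. We allow any set of links, including parallel links and loops. On day $d$, the demand on link $e$ at price $p^d_e\in[p_{\min},p_{\max}]$ is
$$\Psi_e^d=\alpha_e-\beta_ep_e^d+\epsilon_e^d .$$
The floor $p_{\min}$, which [1] omits, is any finite number below $p_{\max}>0$. The unknown parameter $\theta=(\alpha_e,\beta_e)_e$ lies in a known box $\Theta$ with positive endpoints.

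The shocks have mean zero and lie in $[\underline\epsilon,\overline\epsilon]$, where $\alpha_{\min}-\beta_{\max}p_{\max}+\underline\epsilon\ge0$. They are independent across links and days. On link $e$ they have a known distribution function $F_e$, whose density $f_e$ is absolutely continuous on $\mathbb R$ and has finite Fisher information. In particular, $f_e$ is bounded. We write
$$\sigma_e=\Big(\int (f_e')^2/f_e\Big)^{-1/2},\qquad \epsilon_e^-=\mathbb E\min\{\epsilon^d_e,0\}.$$

### 2.2 Provider's Decisions, Payoff, and Policies

A *circulation* is a vector in $\mathbb R^L$ whose inflow equals its outflow at every location. Circulations form a space $\mathcal C$ of dimension $L-N+1$. Each day the provider chooses prices $p^d$ and a nonnegative supply $w^d\in\mathcal C$, and then observes $\Psi^d$. With travel times $\xi_e>0$ and unit costs $c_e$, its expected payoff is
$$\Pi_\theta(p,w)=\sum_e\xi_e\big(p_e\,\mathbb E\min\{\alpha_e-\beta_ep_e+\epsilon_e,\,w_e\}-c_ew_e\big).$$
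A policy maps past observations to decisions. It may randomize and may depend on $D$.

### 2.3 Performance Metric

**2.3.1 Clairvoyant Policy.** The benchmark of [1] maximizes $\Pi_\theta$ subject to $w_e=\alpha_e-\beta_ep_e$ on every link. Denote its solution by $(p^*,w^*)$, and put
$$r_e=\frac{\xi_e}{\beta_e},\qquad \langle u,v\rangle_r=\sum_er_eu_ev_e,\qquad a_e=\frac{\alpha_e-\epsilon_e^--c_e\beta_e}{2}.$$
After eliminating the prices, the objective is a constant minus $\|w-a\|_r^2$.

Let $P$ be the $\langle\cdot,\cdot\rangle_r$-orthogonal projection onto $\mathcal C$. We call an interior point $\theta$ of $\Theta$ *regular* if the prices $(\alpha_e-(Pa)_e)/\beta_e$ all lie strictly between the price bounds. Regular parameters form an open set. On it, $w^*=Pa$ is positive and smooth in $\theta$. The expected rate of rides served on $e$ is $q_e=w_e^*+\epsilon_e^->0$.

The time-average regret is
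$$\Delta_D(\theta)=\Pi_\theta(p^*,w^*)-\frac1D\,\mathbb E\sum_{d=1}^D\Pi_\theta(p^d,w^d).$$

**2.3.2 Calibrated Policies.** Let $z_e=w_e-(\alpha_e-\beta_ep_e)$ be the excess of supply over expected demand. With $|\cdot|$ the Euclidean norm, define
$$W_D=\frac1D\,\mathbb E\sum_d\|w^d-w^*\|_r^2,\qquad M_D=\Big|\frac1D\,\mathbb E\sum_dz^d\Big|+\frac1D\,\mathbb E\sum_d|z^d|^2 .$$

**Lemma 2.1.** *Let $g_e=\xi_e(q_e/\beta_e-p_e^*F_e(0))$. Uniformly over feasible decisions and over compact sets of regular parameters,*
$$\Pi_\theta(p^*,w^*)-\Pi_\theta(p,w)=\|w-w^*\|_r^2-\sum_eg_ez_e+O\big(|z|^2+|z|\,\|w-w^*\|_r\big).$$
*Hence $\Delta_D=W_D+O(M_D+\sqrt{M_DW_D})$ whenever $M_D$ is finite.*

The benchmark is required to have $z=0$. If some $g_e\neq0$, a learner exempt from this requirement can get negative regret by holding a small fixed $z_e$. That gain is unrelated to learning. We therefore call a policy *calibrated on $U$* if
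$$\sup_{\theta\in U}M_D(\theta)=o(D^{-1/2}).$$
This asks the learner to obey the benchmark's constraint, in mean and in mean square, up to an error below the scale of the regret.

## 3 Our Pricing and Supply Policy

This section presents the *Circulation Experiment Pricing and Supply* (CEPS) policy. We describe its estimator, its experiments, its procedure and its complexity.

### 3.1 Estimation of Expected Demand

Observations of a link at a fixed price form a location family. Port and Stone [15] showed that when the known noise law has a finite moment of some positive order, the Pitman estimator from $n$ observations is unbiased for large $n$. They also showed that $n$ times its variance tends to the inverse Fisher information.

We use this estimator, clipped to lie within $n^{-2/5}$ of the sample mean. The law of its error does not depend on the location. Clipping cannot increase the error when the sample mean is within $n^{-2/5}$ of the truth. Otherwise the error is bounded, and Hoeffding's inequality makes this case negligible. The mean squared error is therefore at most
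$$(\sigma_e^2+o(1))/n. \tag{1}$$

### 3.2 Design of Price Experiments

Replace each link $e$ by a resistor of resistance $r_e$. Let $R_e$ be the effective resistance between its endpoints. On the complete network, this is the quantity $R_{ij}(\boldsymbol\beta)$ of [1]. Define
$$\tau_e=\frac{R_e}{r_e},\qquad \kappa_e=r_eq_e\sigma_e,\qquad y_e=\tfrac12\,q_e\sigma_e\sqrt{1-\tau_e}. \tag{2}$$
Draw a spanning tree with probability proportional to the product of its conductances $1/r_e$. By Kirchhoff's theorem [16], it contains $e$ with probability $\tau_e$. In particular, $\sum_e\tau_e=N-1$.

Observations at $p_e^*$ cannot detect a rotation of the demand line about that price. The next lemma gives the effect of such a rotation on the optimal flow. Here $\mathbf 1_e$ is the unit vector of link $e$.

**Lemma 3.1.** *Let $\theta$ be regular. The derivative of $w^*$ when $(\alpha_e,\beta_e)$ moves in direction $(p_e^*,1)$ is $j_e=\frac{q_e}{2\beta_e}P\mathbf 1_e$. Moreover,*
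$$(P\mathbf 1_e)_e=1-\tau_e>0,\qquad\|P\mathbf 1_e\|_r^2=r_e(1-\tau_e),\qquad \beta_e^2\sigma_e^2\|j_e\|_r^2=r_ey_e^2 .$$

A *design* is a list of circulations $v^1,\dots,v^k$. It tests link $e$ with intensity $x_e=\sum_i(v_e^i)^2$. Let $\mathcal X_k$ be the set of intensity vectors of such lists. For $k\ge L-N+1$, this set is the convex cone $\mathcal X$ of diagonals of positive semidefinite matrices with range in $\mathcal C$. Define
$$\Phi_\theta(x)=\sum_er_e\Big(x_e+\frac{y_e^2}{x_e}\Big),\qquad\Lambda_k(\theta)=\min_{x\in\mathcal X_k}\Phi_\theta(x),\qquad \Lambda(\theta)=\min_{x\in\mathcal X}\Phi_\theta(x). \tag{3}$$
The first term of $\Phi_\theta$ is the cost of the experiments. The second is the cost of the errors that remain afterwards.

The minima are finite because $w^*$ is a positive circulation. They are attained because sublevel sets are compact. They are continuous in $\theta$ because the coefficients of $\Phi_\theta$ are positive and continuous.

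### 3.3 Our CEPS Policy

> **Policy 1 (CEPS with $k$ circulations).** Set $n_0=\lceil D^{2/5}\rceil$, $n=\lceil D^{3/5}\rceil$ and $s=(\sqrt D/(2n))^{1/2}$.
>
> 1. **Pilot.** With zero supply, post $p_{\min}$ for $n_0$ days and $p_{\max}$ for $n_0$ days. On each link, fit the line through the two sample means. Call the result $\check\theta$. Compute its clairvoyant solution $(\check p,\check w)$ and a design $v^1,\dots,v^k$ attaining $\Lambda_k(\check\theta)$, with intensities $x$.
> 2. **Experiment.** For each $i$ and each sign, use supply $\check w\pm sv^i$ and prices $\check p_e\mp sv_e^i/\check\beta_e$ for $n$ days. Let $\hat m_e^{i\pm}$ be the estimates from Section 3.1, and let $\hat m_e$ be their average. Set
> $$\hat\beta_e=\frac{\check\beta_e}{2sx_e}\sum_iv_e^i(\hat m_e^{i+}-\hat m_e^{i-}),\qquad\hat\alpha_e=\hat m_e+\hat\beta_e\check p_e .$$
> 3. **Calibration.** Use the clairvoyant solution $(\hat p,\hat w)$ of $\hat\theta$ for $n$ days. Record the mean demands $\bar\Psi_e$.
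> 4. **Commitment.** On all remaining days, use supply $\hat w$ and prices $\hat p_e+(\bar\Psi_e-\hat w_e)/\hat\beta_e$.
>
> If an estimate is not regular or a decision is infeasible, post $p_{\max}$ with zero supply from then on.

Step 3 is needed because $\hat p$ is correlated with the error in $\hat\beta$. This can bias the mismatch by an amount of order $D^{-1/2}$, and fresh observations remove the bias.

### 3.4 Complexity of Our Policy

The policy uses $2k+4$ price vectors. Each of its two clairvoyant solutions requires solving one Laplacian system. For $k=L-N+1$, the design comes from a semidefinite program. It minimizes $\sum_er_e(X_{ee}+t_e)$ over $X\succeq0$ with range in $\mathcal C$, subject to $\left(\begin{smallmatrix}X_{ee}&y_e\\y_e&t_e\end{smallmatrix}\right)\succeq0$ for every $e$.

## 4 Performance of Our Policy

We first show that $\Lambda$ is the optimal constant, and then evaluate it. The network is fixed as $D\to\infty$. Proofs are in the appendices.

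### 4.1 Upper Bound on Time-Average Regret

**Theorem 4.1.** *Let $U$ be a compact set of regular parameters. The CEPS policy with $k$ circulations is calibrated on $U$. Uniformly on $U$, it satisfies*
$$\Delta_D(\theta)\le\frac{\Lambda_k(\theta)+o(1)}{\sqrt D}.$$

The policy does not depend on $U$. With $k=L-N+1$, it attains $\Lambda(\theta)$ at all regular parameters at once.

### 4.2 Lower Bound on Time-Average Regret

The usual van Trees inequality averages information over sample paths. It thus credits the provider with price variation *between* paths, although only variation *within* a path reveals a slope. This loses a constant factor. We avoid the loss by rotating each demand line about a price computed from the realized path.

**Theorem 4.2.** *Let $\theta^0$ be regular and let $U$ be any neighborhood of it. Every policy that is calibrated on $U$ satisfies*
$$\liminf_{D\to\infty}\sqrt D\,\sup_{\theta\in U}\Delta_D(\theta)\ge\Lambda(\theta^0).$$

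Since $\Lambda$ is continuous, the two theorems give the following.

**Corollary 4.3.** *Let $U$ be a nonempty compact set of regular parameters that is the closure of its interior. Over policies calibrated on $U$, the smallest value of $\limsup_D\sqrt D\sup_U\Delta_D$ is $\max_U\Lambda$.*

### 4.3 Effective Resistance-Based Formula

To isolate the effect of flow balance, merge all locations into one, so that every link becomes a loop. Adjust the costs $c_e$ so that $(p^*,w^*)$ is unchanged. Then $\mathcal C=\mathbb R^L$ and $\tau_e=0$, so (3) gives $\Lambda=\sum_e\kappa_e$. Thus $\kappa_e$ is the cost of learning link $e$ in isolation at the same operating point.

A *cut* is the set of links, in either direction, between a set of locations and its complement.

**Theorem 4.4.** *Let $\theta$ be regular and $N\ge2$.*

*(a) We have*
$$\sum_e\kappa_e\sqrt{1-\tau_e}\le\Lambda<\sum_e\kappa_e,\qquad \Lambda\le\Big((L-N+1)\sum_e\kappa_e^2\Big)^{1/2}.$$

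*(b) The formula*
$$\Lambda=\sum_e\frac{\xi_eq_e\sigma_e}{\beta_e}\sqrt{1-\frac{\beta_eR_e}{\xi_e}} \tag{4}$$
*holds if and only if $y\in\mathcal X$. In that case every optimal design has $x=y$.*

*(c) Formula (4) holds if*
$$y_e\le\sum_{f\in S\setminus\{e\}}y_f\qquad\text{for every cut }S\text{ and every }e\in S. \tag{5}$$
*There is then an optimal design in which each circulation is supported on one simple cycle. Conversely, (4) implies (5) with $\sqrt y$ in place of $y$.*

So flow balance always helps. The saving is at most $\sum_e\kappa_e\tau_e$, which is the expected cost of learning one random spanning tree.

**Corollary 4.5.** *Condition (5), and hence (4), holds in each of these cases.*

1. *The network is complete and $\max_eq_e\sigma_e\le(N-2)\min_eq_e\sigma_e$. The travel times are arbitrary.*
2. *The links come in opposite pairs, and the two links of each pair share $(\alpha,\beta,\xi,c,F)$.*
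3. *All links share $(\alpha,\beta,\xi,c,F)$, and every location has equal in-degree and out-degree.*

Case 3 needs no density or symmetry of the graph. The tradeoff in (3) makes the ideal intensity proportional to $\sqrt{1-\tau_e}$. This square root is the length of a vector, so Seymour's condition (5) becomes a triangle inequality.

**Proposition 4.6.** *On every network, $\Lambda_k\le\sqrt{k/(k-2)}\,\Lambda$ for all $k\ge3$.*

## 5 Examples

All values below are computed from the formulas above.

### 5.1 Comparison Between Different Networks

Consider case 3 of Corollary 4.5. If the underlying undirected graph is edge-transitive, then $\tau_e=(N-1)/L$ and $\Lambda=\kappa\sqrt{L(L-N+1)}$.

| Network | $L$ | $\Lambda/(L\kappa)$ | Value at $N=25$ |
|---|---|---|---|
| One-way ring | $N$ | $1/\sqrt N$ | 0.200 |
| One-way square torus | $2N$ | $\sqrt{(N+1)/(2N)}$ | 0.721 |
| Two-way square torus | $4N$ | $\sqrt{(3N+1)/(4N)}$ | 0.872 |
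| Complete | $N(N-1)$ | $\sqrt{1-1/N}$ | 0.980 |

On a one-way ring with arbitrary links, all circulations are constant and $1-\tau_e=r_e/\sum_fr_f$. Then (3) gives $\Lambda=(\sum_e\kappa_e^2)^{1/2}$. This exceeds the right side of (4) unless $\kappa_e^2$ is proportional to $r_e$. So (4) does need a hypothesis.

### 5.2 Impact of the Design

The policy of [1] adds the same flow to every link. When the constant vector is a circulation, the best design of this form has cost $2(\sum_er_e\sum_er_ey_e^2)^{1/2}$. This equals the right side of (4) only if $y$ is constant.

The loss can be unbounded even with identical links. Join one ring of length $b^2$ and $b$ rings of length $2$ at a hub, all one-way. Then $\Lambda=(1+\sqrt2)b\kappa$, while the constant design costs more than $b^{3/2}\kappa$.

### 5.3 Parameter Ranges of [1]

The experiments in [1] use $N=25$, $\alpha_e\in[3.5,4]$, $\beta_e\in[2,3]$ and a common shock law on $[-\frac12,\frac12]$. For any such law, optimal prices in $(0,1)$ give $q_e\in(\frac14,4)$. Since $16\le N-2$, case 1 of Corollary 4.5 applies for all travel times.

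The particular law simulated in [1] is a truncated normal, whose Fisher information is infinite. Theorem 4.2 does not cover it, and sharp noise bounds can allow faster rates [17]. Theorem 4.1 still holds if one uses sample means and takes $\sigma_e^2$ to be the variance. Its proof needs only a bounded density and the estimator properties in Section 3.1.

## 6 Conclusion and Future Extensions

We determined the leading constant of the regret for learning to price vehicle service. Flow balance lowers this constant, and under a cut condition the reduction is given exactly by effective resistances.

Several extensions remain open. One is the optimal constant when the horizon is unknown. Another is to allow binding price bounds, or a benchmark that may hold safety stock. In both of these settings the loss is no longer a pure quadratic form, so experiments far from the optimum may matter. A third is to allow shocks that are correlated across links.

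# Appendices

**Outline.** A. Proof of Lemma 2.1. B. Proof of Lemma 3.1. C. Proof of Theorem 4.1. D. Proof of Theorem 4.2. E. Proof of Theorem 4.4. F. Proof of Corollary 4.5. G. Proof of Proposition 4.6.

## A Proof of Lemma 2.1

The expected rate of rides served on $e$ is
$$w_e-\mathbb E(z_e-\epsilon_e)_+=w_e+\epsilon_e^--\int_0^{z_e}F_e .$$
Also $p_e=(\alpha_e-w_e+z_e)/\beta_e$. Therefore
$$\Pi_\theta(p,w)=G(w)+\sum_e\xi_e\Big(\frac{z_e(w_e+\epsilon_e^-)}{\beta_e}-p_e\int_0^{z_e}F_e\Big),$$
where
$$G(w)=\sum_e\xi_e\Big(\frac{(w_e+\epsilon_e^-)(\alpha_e-w_e)}{\beta_e}-c_ew_e\Big)=\text{const}-\|w-a\|_r^2 .$$
Since $w\in\mathcal C$ and $w^*=Pa$, we have $G(w^*)-G(w)=\|w-w^*\|_r^2$.

In the remaining sum, substitute $w_e+\epsilon_e^-=q_e+(w_e-w_e^*)$ and $\int_0^{z_e}F_e=F_e(0)z_e+O(z_e^2)$. Prices are bounded, and $p_e-p_e^*=(z_e-w_e+w_e^*)/\beta_e$. This gives the first claim. The second follows by averaging over days and applying Cauchy–Schwarz. ∎

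## B Proof of Lemma 3.1

For every $v\in\mathcal C$ we have $\sum_fr_f(w_f^*-a_f)v_f=0$. In the given direction, $r_e$ has derivative $-r_e/\beta_e$ and $a_e$ has derivative $(p_e^*-c_e)/2$. Differentiating gives
$$\langle j_e,v\rangle_r=r_ev_e\Big(\frac{p_e^*-c_e}2+\frac{w_e^*-a_e}{\beta_e}\Big).$$
From $\alpha_e=w_e^*+\beta_ep_e^*$ we get $w_e^*-a_e=(q_e-\beta_e(p_e^*-c_e))/2$. So the bracket equals $q_e/(2\beta_e)$. As $j_e\in\mathcal C$, the formula for $j_e$ follows.

The vector $\mathbf 1_e-P\mathbf 1_e$ has the least energy among unit flows between the endpoints of $e$. By Thomson's principle [16], that energy is $R_e$. Hence
$$r_e(P\mathbf 1_e)_e=\|P\mathbf 1_e\|_r^2=r_e-R_e .$$
This is positive because $\langle P\mathbf 1_e,w^*\rangle_r=r_ew_e^*>0$. The last identity of the lemma now follows from (2). ∎

## C Proof of Theorem 4.1

All estimates are uniform over $\theta\in U$. Note that $s$ has order $D^{-0.05}$.

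**Step 1: A good event.** The first three steps of the policy consist of $2k+3$ fixed blocks of days. Let $\mathcal G$ be the event that, on every link and in every block, the mean shock has absolute value at most $(\text{block length})^{-2/5}$. By Hoeffding's inequality, $\mathbb P(\mathcal G^c)$ decays faster than any power of $D$. Prices and supplies are always bounded, so $\mathcal G^c$ contributes negligibly to $W_D$ and $M_D$.

When the pilot blocks are good, $|\check\theta-\theta|=O(D^{-0.16})$. Since $\Phi_{\check\theta}(x)=\Lambda_k(\check\theta)$ is bounded, each $x_e$ is then bounded above and away from zero. By continuity,
$$\Phi_\theta(x)=\Lambda_k(\theta)+o(1). \tag{6}$$
On $\mathcal G$, each $\hat m_e^{i\pm}$ has error $O(D^{-0.24})$, so $|\hat\theta-\theta|=O(D^{-0.19})$. For large $D$, the fallback is therefore not used on $\mathcal G$.

**Step 2: Estimation errors.** Condition on a good pilot, and write $m_e=\alpha_e-\beta_e\check p_e$. The expected demand in block $(i,\pm)$ is $m_e\pm sv_e^i\beta_e/\check\beta_e$.

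On each link, the errors of the $\hat m_e^{i\pm}$ are independent and identically distributed. Any bias therefore cancels in $\hat\beta_e$. So the variables $b_e=\hat\beta_e-\beta_e$ are centered, and they are independent across links. By (1) and $2ns^2=\sqrt D$,
$$\mathbb Eb_e^2\le\frac{\beta_e^2\sigma_e^2+o(1)}{x_e\sqrt D},\qquad\mathbb E(\hat m_e-m_e)^2=O(D^{-0.6}). \tag{7}$$

The error of the fitted demand line at a price $p$ is
$$h_e(p)=\hat m_e-m_e-b_e(p-\check p_e).$$
On $\mathcal G$, both $p_e^*$ and $\hat p_e$ are within $O(D^{-0.16})$ of $\check p_e$. Hence
$$\mathbb E\big[h_e(p_e^*)^2+h_e(\hat p_e)^2;\mathcal G\big]=O(D^{-0.6}). \tag{8}$$

**Step 3: Flow errors.** The pilot contributes $O(D^{0.4})$ to $DW_D$. In the experiment the cross terms cancel between the two signs, so it contributes
$$2kn\|\check w-w^*\|_r^2+2ns^2\sum_i\|v^i\|_r^2=\sqrt D\sum_er_ex_e+O(D^{0.28}).$$

All later days use the supply $\hat w$. We have $\hat\theta_e-\theta_e=b_e(p_e^*,1)+(h_e(p_e^*),0)$. Taylor's theorem and Lemma 3.1 give, on $\mathcal G$,
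$$\hat w-w^*=\sum_eb_ej_e+O\Big(\sum_e|h_e(p_e^*)|+D^{-0.38}\Big).$$
By (7), (8) and the independence of the $b_e$,
$$D\,\mathbb E\big[\|\hat w-w^*\|_r^2;\mathcal G\big]\le\sqrt D\Big(\sum_e\frac{r_ey_e^2}{x_e}+o(1)\Big).$$
Add these contributions, use (6), and average over the pilot. This gives $\sqrt D\,W_D\le\Lambda_k(\theta)+o(1)$.

**Step 4: Mismatch.** On $\mathcal G$, the daily mismatch in the first three steps of the policy is $O(1)$, $O(D^{-0.16})$ and $O(D^{-0.19})$, respectively. These steps contribute $O(D^{0.44})$ to $DM_D$.

Let $\bar\epsilon_e$ be the mean shock in the calibration block. The mismatch in that block is $h_e(\hat p_e)$. During commitment it is therefore
$$z_e=\frac{b_e}{\hat\beta_e}\,h_e(\hat p_e)+\frac{\beta_e}{\hat\beta_e}\,\bar\epsilon_e .$$
By (7), (8) and Cauchy–Schwarz, the first term has absolute mean $O(D^{-0.55})$ on $\mathcal G$. The second has negligible mean on $\mathcal G$, because $\bar\epsilon_e$ is centered and independent of the earlier blocks. Both terms have second moment $O(D^{-0.6})$ on $\mathcal G$.

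Thus $M_D=O(D^{-0.55})$, and the policy is calibrated. Lemma 2.1 completes the proof. ∎

## D Proof of Theorem 4.2

Shrink $U$ to a compact neighborhood consisting of regular parameters. It suffices to consider horizons along which $\sqrt D\sup_U\Delta_D\le\Lambda(\theta^0)+1$. Along them, Lemma 2.1 and calibration give
$$W_D=O(D^{-1/2}),\qquad\Delta_D=W_D+o(D^{-1/2})\qquad\text{uniformly on }U. \tag{9}$$

Fix $K\ge1$ and let $\delta=KD^{-1/4}$. Draw the coordinates of $\theta-\theta^0$ independently with density $\delta^{-1}\cos^2(\pi t/(2\delta))$ on $[-\delta,\delta]$. Call the resulting prior density $\nu$. Expectations now include $\theta$, and we bound $\mathbb EW_D$ from below.

The symbols $r_e,y_e,j_e$ refer to $\theta^0$, and $p^0=p^*(\theta^0)$. Using $r$ at $\theta^0$ changes $W_D$ by a factor $1+o(1)$. Constants in $O(\cdot)$ do not depend on $K$, once $D$ is large enough in terms of $K$. Terms $o(\cdot)$ refer to $D\to\infty$ with $K$ fixed. By *data* we mean all observed demands together with the policy's random seed.

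**Step 1: Splitting the loss.** Bars denote averages over the $D$ days. Choose a ball in $\mathcal C$, centered at $w^*(\theta^0)$ with radius $O(\delta)$, that contains $w^*(\theta)$ throughout the support of $\nu$. Let $\tilde w$ be the $\|\cdot\|_r$-projection of $\bar w$ onto this ball. It depends only on the data, and $\langle\bar w-\tilde w,\tilde w-w^*(\theta)\rangle_r\ge0$. Hence
$$\sum_d\|w^d-w^*(\theta)\|_r^2\ge\sum_d\|w^d-\tilde w\|_r^2+D\|\tilde w-w^*(\theta)\|_r^2 .$$

Put $x_e=D^{-1/2}\,\mathbb E\sum_d(w_e^d-\tilde w_e)^2$. Every $w^d-\tilde w$ is a circulation, so $x\in\mathcal X$. By (9), $x_e=O(1)$ and
$$\sqrt D\,\mathbb EW_D\ge\sum_er_ex_e+\sqrt D\,\mathbb E\|\tilde w-w^*(\theta)\|_r^2-o(1). \tag{10}$$

**Step 2: A pivot price.** The price $p_e^\circ=(\alpha_e-\tilde w_e)/\beta_e$ always lies in a deterministic interval centered at $p_e^0$ with radius $O(\delta)$. It depends on $\theta$, so we approximate it from the data. Let $\tilde p_e$ be $\bar p_e+(\bar w_e-\tilde w_e)/\beta_e^0$, clipped to that interval. Since $\bar p_e=(\alpha_e-\bar w_e+\bar z_e)/\beta_e$,
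$$|\tilde p_e-p_e^\circ|=O\big(|\bar z_e|+\delta|\bar w_e-\tilde w_e|\big).$$
Jensen's inequality, calibration and $x_e=O(1)$ give $D\,\mathbb E(\tilde p_e-p_e^\circ)^2=o(\sqrt D)$.

Let $u_e^d=p_e^d-\tilde p_e$. From $\beta_e(p_e^d-p_e^\circ)=\tilde w_e-w_e^d+z_e^d$ we obtain
$$\mathbb E\sum_d(u_e^d)^2=\sqrt D\Big(\frac{x_e}{(\beta_e^0)^2}+o(1)\Big),\qquad\mathbb E\sum_d(p_e^d-p_e^0)^2=O(K^2\sqrt D). \tag{11}$$

**Step 3: Integration by parts.** Given the seed, the joint density of $\theta$ and the demands is
$$\nu(\theta)\prod_{d,e}f_e(\Psi_e^d-\alpha_e+\beta_ep_e^d).$$
Let $\partial_e=\tilde p_e\,\partial/\partial\alpha_e+\partial/\partial\beta_e$, with the data held fixed. Then $\partial_e\epsilon_e^d=u_e^d$. With $\ell_e=f_e'/f_e$, the logarithmic derivative of the joint density is
$$T_e=\partial_e\ln\nu+\sum_d\ell_e(\epsilon_e^d)\,u_e^d ,$$
which is square integrable.

For fixed data, $\partial_e$ is a derivative in a constant direction. The density is absolutely continuous along lines and has compact support in $\theta$. Integrating first in $\theta$ therefore gives
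$$\mathbb E[HT_e]=-\mathbb E[\partial_eH] \tag{12}$$
for every bounded $H(\theta,\text{data})$ that is $C^1$ in $\theta$ with bounded gradient. In particular,
$$\mathbb E[(\tilde w-w^*(\theta))T_e]=\mathbb E[\partial_ew^*(\theta)]=j_e+o(1). \tag{13}$$

**Step 4: Second moments of the scores.** We claim that
$$\mathbb E[T_eT_f]=\sqrt D\Big(\mathbb 1\{e=f\}\frac{x_e}{(\beta_e^0\sigma_e)^2}+O(1/K)\Big). \tag{14}$$
The sum in $T_e$ is not a martingale, because $\tilde p_e$ depends on the whole path. We handle this by writing $u_e^d=(p_e^d-p_e^0)-(\tilde p_e-p_e^0)$. The first part is predictable, and the second is surely $O(\delta)$.

We have $\mathbb E\ell_e=0$ and $\mathbb E\ell_e^2=\sigma_e^{-2}$. Choose a bounded $C^1$ function $\varphi_e$ with bounded derivative such that $\mathbb E\varphi_e=0$ and $\|\varphi_e-\ell_e\|_{L^2(F_e)}\le K^{-2}$. Put $S_e=\sum_d\varphi_e(\epsilon_e^d)u_e^d$.

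The prior term of $T_e$ has $L^2$ norm $O(1/\delta)$. Apply orthogonality of martingale differences to each part of $u_e^d$, and use (11). This gives
$$\|T_e-S_e\|_{L^2}=O\big(\delta^{-1}+K^{-2}\cdot KD^{1/4}+\delta\cdot K^{-2}\sqrt D\big)=O(D^{1/4}/K). \tag{15}$$

For fixed data, $S_f$ depends on $\theta$ only through $(\alpha_f,\beta_f)$. So (12) gives $\mathbb E[T_eS_f]=0$ for $e\ne f$, and
$$\mathbb E[T_eS_e]=-\mathbb E\sum_d\varphi_e'(\epsilon_e^d)(u_e^d)^2 .$$

Replacing $\varphi_e'(\epsilon_e^d)$ by its mean changes this by $o(\sqrt D)$. To see this, expand $(u_e^d)^2$ into three terms and multiply by the centered variable $\varphi_e'(\epsilon_e^d)-\mathbb E\varphi_e'$. The term $(p_e^d-p_e^0)^2$ contributes zero. Up to constants depending on $K$, the cross term contributes at most $\delta D^{1/4}$ and the last term at most $\delta^2\sqrt D$. Both are bounded in $D$.

Also $-\mathbb E\varphi_e'=\mathbb E[\varphi_e\ell_e]=\sigma_e^{-2}+O(K^{-2})$. By (11), it follows that (14) holds with $S_f$ in place of $T_f$. Finally,
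$$\|T_e\|_{L^2}^2\le\mathbb E[T_eS_e]+\|T_e\|_{L^2}\|T_e-S_e\|_{L^2}$$
shows that $\|T_e\|_{L^2}=O(D^{1/4})$. Together with (15), this proves (14).

**Step 5: Conclusion.** Fix $\zeta\in(0,1)$, and set
$$\lambda_e=\frac{(\beta_e^0\sigma_e)^2}{x_e+\zeta},\qquad V=\sum_e\lambda_eT_ej_e .$$
Expanding a square gives
$$\sqrt D\,\|\tilde w-w^*(\theta)\|_r^2\ge2\langle\tilde w-w^*(\theta),V\rangle_r-D^{-1/2}\|V\|_r^2 .$$
Take expectations using (13) and (14). Since $\lambda_e^2x_e/(\beta_e^0\sigma_e)^2\le\lambda_e$, we obtain
$$\sqrt D\,\mathbb E\|\tilde w-w^*(\theta)\|_r^2\ge\sum_e\lambda_e\|j_e\|_r^2-O\Big(\frac1{\zeta^2K}\Big)-o(1).$$
By Lemma 3.1, the sum on the right equals $\sum_er_ey_e^2/(x_e+\zeta)$.

Let $x^0_e=(w_e^*(\theta^0)/\min_fw_f^*(\theta^0))^2\ge1$. Then $x+\zeta x^0\in\mathcal X$, so
$$\sum_er_e\Big(x_e+\frac{y_e^2}{x_e+\zeta}\Big)\ge\Phi_{\theta^0}(x+\zeta x^0)-O(\zeta)\ge\Lambda(\theta^0)-O(\zeta).$$
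With (9) and (10), this yields
$$\liminf_D\sqrt D\sup_U\Delta_D\ge\Lambda(\theta^0)-O(\zeta)-O(\zeta^{-2}K^{-1}).$$
Let $K\to\infty$ and then $\zeta\to0$. ∎

## E Proof of Theorem 4.4

**Step 1: The lower bound in (a), and (b).** We have $x_e+y_e^2/x_e\ge2y_e$, with equality only at $x_e=y_e$. Also $2r_ey_e=\kappa_e\sqrt{1-\tau_e}$. Both claims follow, because the minimum in (3) is attained.

**Step 2: The upper bounds in (a).** Use one circulation for each link, namely $v^e=t_eP\mathbf 1_e$ with $t_e^2=q_e\sigma_e/(2(1-\tau_e))$. By Lemma 3.1,
$$\sum_er_ex_e=\sum_e\|v^e\|_r^2=\tfrac12\sum_e\kappa_e .$$
Moreover, $x_e\ge(v_e^e)^2=q_e\sigma_e(1-\tau_e)/2$, which gives $r_ey_e^2/x_e\le\kappa_e/2$.

Since $N\ge2$, some link $e$ is not a loop. The circulation $v^e$ is nonzero on $e$, so it is also nonzero on another link $f$. The inequality for $f$ is then strict. Hence $\Lambda<\sum_e\kappa_e$.

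Next take an $\langle\cdot,\cdot\rangle_r$-orthonormal basis of $\mathcal C$ as the design. Its intensities are $x_e=\|P\mathbf 1_e\|_r^2/r_e^2=(1-\tau_e)/r_e$. So for $t>0$,
$$\Phi_\theta(tx)=t(L-N+1)+\frac1{4t}\sum_e\kappa_e^2 .$$
Minimizing over $t$ gives the remaining bound.

**Step 3: Part (c).** Seymour's theorem [14] concerns a nonnegative vector $y$ on the edges of an undirected multigraph. It states that $y$ is a nonnegative combination of indicator vectors of cycles if and only if (5) holds. The version for rational vectors implies the one for real vectors, since both cones are rational polyhedral.

Write $y=\sum_Zt_Z\mathbf 1_Z$ accordingly. Traverse each cycle $Z$ in one direction. Put $v^Z_e=\sqrt{t_Z}$ on links traversed forwards, $v^Z_e=-\sqrt{t_Z}$ on links traversed backwards, and $v_e^Z=0$ elsewhere. Each $v^Z$ is a circulation, and $\sum_Z(v_e^Z)^2=y_e$. Thus $y\in\mathcal X$, and (b) applies.

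Conversely, suppose that $y_e=|\vec v_e|^2$, where $\vec v_e=(v_e^1,\dots,v_e^k)$ comes from a design. The net flow of a circulation across a cut $S$ is zero, so $\sum_{f\in S}\pm\vec v_f=0$. The triangle inequality gives $\sqrt{y_e}\le\sum_{f\in S\setminus\{e\}}\sqrt{y_f}$. ∎

## F Proof of Corollary 4.5

**Case 1.** A cut containing $e$ contains at least $N-2$ opposite pairs $\{f,f'\}$ besides the pair of $e$. No spanning tree contains both links of a pair, so $\tau_f+\tau_{f'}\le1$. Hence
$$\sqrt{1-\tau_f}+\sqrt{1-\tau_{f'}}\ge2-\tau_f-\tau_{f'}\ge1 .$$
The right side of (5) is therefore at least $\frac12(N-2)\min_fq_f\sigma_f\ge y_e$.

**Case 2.** The vector $a$ takes equal values on opposite links, so it is a circulation and $w^*=a$. Opposite links then have equal $q$, $\sigma$ and $\tau$, and hence equal $y$. A cut that contains a link also contains its opposite, so (5) holds.

**Case 3.** The constant vector $a$ is a circulation, so $w^*=a$ and all $q_e\sigma_e$ are equal. All $r_e$ are equal too, so $P$ is the Euclidean projection and $|P\mathbf 1_e|=\sqrt{1-\tau_e}$. Thus $y_e$ is a fixed multiple of $|P\mathbf 1_e|$.

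The signed indicator vector of a cut $S$ is orthogonal to $\mathcal C$. Therefore $\sum_{f\in S}\pm P\mathbf 1_f=0$, and the triangle inequality gives (5). ∎

## G Proof of Proposition 4.6

Let $X\succeq0$ have range in $\mathcal C$ and an optimal diagonal $x$. Rescaling $x$ cannot lower $\Phi_\theta$, so
$$\sum_er_ex_e=\sum_e\frac{r_ey_e^2}{x_e}=\frac\Lambda2 .$$
Put $t=\sqrt{k/(k-2)}$. Draw $v^1,\dots,v^k$ independently from the centered Gaussian law with covariance $tX/k$. These vectors are circulations. Their intensity $x_e'$ is $tx_e/k$ times a $\chi_k^2$ variable.

Since $\mathbb E\chi_k^2=k$ and $\mathbb E[1/\chi_k^2]=1/(k-2)$,
$$\mathbb E\,\Phi_\theta(x')=\frac\Lambda2\Big(t+\frac{k}{t(k-2)}\Big)=t\Lambda .$$
Some outcome therefore has $\Phi_\theta(x')\le t\Lambda$. ∎
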